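# Shrinking the Variable-Selection Residual with Polynomially Many Queries under Known Stationary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Bayesian optimization (BO) with variable selection contain a residual caused by the unimportant variables. In existing bounds it is either constant or takes exponentially many queries in the dimension $D$ to halve. We show that polynomially many queries suffice when the prior is any known, stationary, mean-square differentiable Gaussian process, the number of important variables is fixed, and the scale parameters are polynomially bounded.

Let $S$ be the sum of the standard deviations of the unimportant partial derivatives. On any compact subset of $[0,1]^D$, $D^{O(1/\varepsilon^2)}$ noisy queries give expected average regret at most $\varepsilon S$, plus an inverse-polynomial term. On $\{0,1\}^D$ this exponent is optimal up to a constant factor. If the prior also satisfies the derivative-tail assumption of Shen and Kingsford, ordinary Thompson sampling leaves an $\varepsilon$ fraction of their residual, plus the same term, after $\mathrm{poly}(D)\,e^{\tilde O(1/\varepsilon)}$ queries. This exponent is optimal up to logarithms. Without stationarity, the same assumption can require exponentially many queries. All results count evaluations, not running time.

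## 1 Introduction

The task in this paper is to maximize an expensive function $f$ over a compact set $\mathcal X\subset[0,1]^D$ from noisy evaluations, when $D$ is large and $f$ is drawn from a Gaussian process (GP). A common strategy is to optimize $d$ important variables and spend little effort on the remaining $m=D-d$.

Shen and Kingsford (2021) analyze this strategy when the derivatives of the unimportant variables are smaller than the others by a factor $\alpha$. With probability $1-\delta$, the average regret of their algorithm VS-GP-UCB after $N$ queries is at most
$$
2\sqrt{C_1\beta_N\gamma_N/N}+\frac{\pi^2}{3N}+\alpha b\,(D-d)\sqrt{\log(8Da/\delta)}. \tag{1}
$$
Here $\beta_N$ is the exploration weight, $\gamma_N$ is the maximum information gain, $C_1$ depends on the noise, and $a,b$ are the constants of Assumption 5.2 below. The last term is the residual. They suggest that sampling the unimportant variables might reduce it, and they ask what their assumption implies for $\gamma_N$.

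We ask how many queries are needed to reduce the residual to an $\varepsilon$ fraction of its size. Bounded derivatives alone do not help: for Lipschitz functions, and for general GPs, the answer is exponential in $m$. We show that stationarity makes it polynomial, with no assumption of additivity, isotropy or a low-dimensional subspace.

| Known prior | Target regret | Worst-case number of queries |
|---|---|---|
| Stationary, mean-square differentiable | $\varepsilon S$ | $D^{\Theta(1/\varepsilon^2)}$ |
| Stationary, derivative-tail assumption | $\varepsilon\,\alpha bm$ | at most $\mathrm{poly}(D)\,e^{\tilde O(1/\varepsilon)}$, at least $e^{\tilde\Omega(1/\varepsilon)}$ |
| Derivative-tail assumption only | $\varepsilon\,\alpha bm$ | at least $e^{\Omega(m)}$ |

In the table, $d$ and $a$ are fixed, $\varepsilon$ is small, and $D$ is large in terms of $\varepsilon$. The scale parameters and the reciprocal of the target are polynomial in $D$. The lower bound in the first row is on $\{0,1\}^D$, and the other two are on $[0,1]^D$.

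The first row is the main result. Its algorithm selects a nested sequence of cells on which $f$ is nearly a polynomial. The geometry of the Euclidean ball makes the total cost of these selections at most a small multiple of $S$, with no further dependence on the dimension.

## 2 Related work

In round $t$, BO chooses $x^t\in\mathcal X$ and observes $y^t=f(x^t)+\epsilon^t$, with independent noise $\epsilon^t\sim\mathcal N(0,\sigma_0^2)$ and $\sigma_0>0$. Given $t$ observations, $f$ is a GP with mean $\mu_t$ and standard deviation $\sigma_t$. Its covariance depends only on the query locations, even when these are chosen adaptively. The cumulative regret is $R_N=\sum_{t\le N}(\max_{\mathcal X}f-f(x^t))$.

General analyses on the cube bound $R_N/N$ by about $\sqrt{D\gamma_N/N}$ (Srinivas et al., 2010; see also Russo and Van Roy, 2014). Section 5 shows that such bounds cannot yield our results. Regret near $\sqrt N$ is known for smooth kernels in a fixed dimension (Scarlett, 2018; Iwazaki, 2025; Zheng, 2026), with constants that depend on the dimension and the kernel. Polynomial dependence on $D$ has been obtained from additional structure: irrelevant variables (Chen et al., 2012), an effective subspace (Wang et al., 2016), or additivity (Kandasamy et al., 2015).

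When unimportant variables still affect $f$, the bounds of Li et al. (2017) and Song et al. (2022) contain residuals like the one in (1). The closest result is that of Hoang et al. (2025), who sample the unimportant variables at random. Their bound retains $\gamma_N$, and its residual decays as $N^{-1/(n(D-1))}$ for a parameter $n>1$. Halving that residual multiplies $N$ by $2^{n(D-1)}$.

Our proofs use several existing ideas.

- Chaining and trees of cells appear in BO in Contal and Vayatis (2016) and Shekhar and Javidi (2018).
- Our partition adapts the proof of Talagrand's ellipsoid theorem (Talagrand, 2014), using a different norm at each scale.
- The Thompson sampling analysis follows Russo and Van Roy (2016).
- Proposition 4.2 uses the contraction principle for random Fourier series (Marcus and Pisier, 1981) and Maurey's sampling method (Pisier, 1981).

Proposition 4.2 is a Jackson-type inequality. Ivanisvili et al. (2024) show that low-degree approximation of this kind fails for worst-case functions on the hypercube.

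## 3 Framework of CS-BO

We call the algorithm Cell Selection BO (CS-BO). It takes the prior and integers $p\ge2$, $q\ge2$ and $T_0\ge1$. Variables $1,\dots,d$ are treated as important, where $0\le d<D$. The letters $C$ and $c$ denote absolute positive constants.

### 3.1 Importance scores

A centered stationary GP on $\mathbb R^D$ with a continuous kernel has $k(x,x')=\int e^{i\omega\cdot(x-x')}\nu(d\omega)$ for a finite symmetric measure $\nu$. Define
$$
s_j=\Big(\int\omega_j^2\,d\nu\Big)^{1/2},\qquad S=\sum_{j>d}s_j,\qquad \bar S=\sum_{j\le D}s_j,\qquad v=k(x,x)+\sigma_0^2 .
$$
The score $s_j$ is the standard deviation of $\partial_jf$.

Rescale the unimportant coordinates and frequencies by
$$
z_j(x)=(2x_j-1)\sqrt{s_j/S},\qquad \zeta_j(\omega)=\tfrac12\omega_j\sqrt{S/s_j}\qquad(j>d),
$$
with both set to zero when $s_j=0$. Then $|z(x)|\le1$ and $\int|\zeta|^2d\nu=S^2/4$, where $|\cdot|$ is the Euclidean norm.

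### 3.2 The tree of cells

For $i\in\mathbb Z$, put $\tau_i=16^ip/e$, $\Omega_i=\{\omega:\tau_{i-1}<|\zeta|\le\tau_i\}$ and $\nu_i=\nu(\Omega_i)$. For $j\ge0$, define a seminorm on $\mathbb R^m$ and a number $w_j\ge 0$ by
$$
\|y\|_j=\frac ep\sup_{i\le j}8^{j-i}\Big(\frac1{\nu_i}\int_{\Omega_i}|\zeta\cdot y|^{2p}d\nu\Big)^{1/2p},
\qquad
w_j^2=\sum_{i\le j}8^{-2p(j-i)}\nu_i+\sum_{i>j}\nu_i .
$$
Shells with $\nu_i=0$ contribute zero.

Cut the cube into $q^D$ equal boxes. Let $\mathcal X_0$ contain one point of $\mathcal X$ from each box that meets $\mathcal X$. For nonempty $A\subset\mathcal X_0$, set
$$
F(A)=\min\{|y|^2:y\in\operatorname{conv}z(A)\}\in[0,1].
$$

The root, at level $0$, is $\mathcal X_0$, and its center is the midpoint of the cube. To split a cell $A$ at level $j-1$, start with $U_1=A$ and repeat the following for $l=1,2,\dots$ while $U_l$ is nonempty.

1. For $x\in U_l$, let $H_l(x)=\{x'\in U_l:\|z(x')-z(x)\|_j\le1/4\}$.
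2. Choose $x_l\in U_l$ to minimize $F(H_l(x))$.
3. The $l$-th child is $\{x'\in U_l:\|z(x')-z(x_l)\|_j\le1\}$, with center $x_l$. Remove it from $U_l$ to obtain $U_{l+1}$.

Stop at the first level $J\ge1$ with $16^J\ge\sqrt{D\log q}$. Level $J+1$ splits each cell into singletons, numbered in any order. Let $\ell_j(x)$ be the number, among its siblings, of the level-$j$ cell containing $x$.

### 3.3 Selecting a cell

Put $n=q^d\binom{m+p}{p}$ and $T=(J+1)T_0$, and define
$$
\xi=\frac{\bar S}q+\sqrt{\frac{vn\log(1+Tv/\sigma_0^2)}{T_0}},\qquad \hat w_j=w_j+\xi .
$$
The penalized maximum of a cell $A$ at level $j$ is
$$
M_j(A)=\max_{x\in A}\Big(f(x)-\sum_{i=j+1}^{J+1}2\hat w_{i-1}\sqrt{\log\ell_i(x)}\Big).
$$

> **Algorithm 1: CS-BO**
>
> 1. Set $A_0=\mathcal X_0$.
> 2. For $j=0,\dots,J$:
>    - Make $T_0$ queries, each at a point of $A_j$ with the largest current posterior variance.
>    - Let $A_{j+1}$ be the child $A$ of $A_j$ with the largest posterior expectation of $M_{j+1}(A)$.
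> 3. Query the single point $\hat x$ of $A_{J+1}$ in all remaining rounds.

## 4 Model complexity analysis

A *feature space* is a finite-dimensional space of centered random variables that are jointly Gaussian with $f$ and independent of the noise. The first proposition says that few features describe $f$ on each cell. It also controls the approximation errors and the sibling numbers across levels.

**Proposition 4.1.** Let $f$ be stationary with $\bar S<\infty$.

1. Each cell $A$ at level $j\le J$ has a feature space $V_A$ of dimension at most $n$ such that $\operatorname{Var}(f(x)\mid V_A)\le(w_j+\bar S/q)^2$ for all $x\in A$.
2. $\sum_{j\ge0}256^jw_j^2\le CS^2/p^2$.
3. $\sum_{j=1}^J256^{-j}\log\ell_j(x)\le Cp$ for every $x\in\mathcal X_0$.

When the paths of $f$ are continuously differentiable, define the uniform scores
$$
L_j=\mathbb E\sup_{[0,1]^D}|\partial_jf|,\qquad B=\sum_{j>d}L_j,\qquad\bar B=\sum_{j\le D}L_j .
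$$
They satisfy $s_j\le2L_j$. Relative to these larger scores, one feature space works on the whole cube.

**Proposition 4.2.** Let $f$ be stationary with continuously differentiable paths. For every $K\ge2$ and integer $q\ge1$, there are a feature space $V$ and a process $\tilde f$ with $\tilde f(x)\in V$ for all $x$, such that
$$
\dim V\le m^3q^{Cd}e^{CK\log K},\qquad \mathbb E\sup_{[0,1]^D}|f-\tilde f|\le\frac{CB}K+\frac{\bar B}q .
$$
For $d=0$, $\tilde f$ is a linear combination of at most $D^3e^{CK\log K}$ fixed monomials, each of degree at most $CK$.

In particular, up to error $CB/K$, every such prior is an additive model with overlapping groups of $O(K)$ variables. The two propositions are proved in Sections B and C of the appendix.

## 5 Regret bound analysis

**Assumption 5.1.** $f$ is a centered stationary GP on $\mathbb R^D$ with $\bar S<\infty$. The kernel and $\sigma_0$ are known.

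Write $\Lambda=2+k(x,x)+\sigma_0+\sigma_0^{-1}+\bar S$ for the overall scale of the problem.

**Theorem 5.1.** Suppose Assumption 5.1 holds, and let $\mathcal X\subset[0,1]^D$ be compact and nonempty. For every integer $p\ge2$ and every $\eta\in(0,1]$, there are $q$ and $T_0$ for which CS-BO satisfies
$$
\frac{\mathbb ER_N}N\le\frac{CS}{\sqrt p}+\eta
\qquad\text{for all}\qquad
N\ge\binom{m+p}{p}^2\Big(\frac{D\Lambda}\eta\Big)^{C(d+1)} .
$$

Since $\binom{m+p}p\le(m+1)^p$, taking $p$ of order $\varepsilon^{-2}$ gives the upper bound in the first row of the table. The choice $d=0$ is allowed, so the theorem also covers priors in which all variables matter equally.

The next assumption is that of Shen and Kingsford (2021), taken on the cube.

**Assumption 5.2.** $f$ is a centered GP with continuously differentiable paths. There are $a\ge1$, $b>0$ and $\alpha\in(0,1)$ such that, for all $\lambda>0$,
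$$
P\Big(\sup_{[0,1]^D}|\partial_jf|>\lambda\Big)\le
\begin{cases}ae^{-(\lambda/b)^2},&j\le d,\\ ae^{-(\lambda/(\alpha b))^2},&j>d.\end{cases}
$$

Integrating the tail gives $B\le\alpha bm(1+\sqrt{\log a})$. Hence $B$ is at most a constant times the residual in (1). In the next theorem, Thompson sampling means querying a maximizer of a fresh posterior sample in each round.

**Theorem 5.2.** Suppose Assumption 5.1 holds and $f$ has continuously differentiable paths. Let $\mathcal X\subset[0,1]^D$ be compact and nonempty. For all $\varepsilon\in(0,1/2]$ and $\eta\in(0,1]$, Thompson sampling satisfies
$$
\frac{\mathbb ER_N}N\le\varepsilon B+\eta
\qquad\text{for all}\qquad
N\ge e^{C\varepsilon^{-1}\log(1/\varepsilon)}\Big(\frac{D(\Lambda+\bar B)}\eta\Big)^{C(d+1)} .
$$

Thompson sampling does not use the split into important and unimportant variables, so this holds for every split at once. Under both assumptions, with $a$ and $d$ fixed, the residual after a polynomial number of rounds becomes
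$$
O\Big(\alpha b\,(D-d)\,\frac{\log\log N}{\log N}\Big).
$$
Both theorems are proved in Section D of the appendix. The following lower bounds are proved in Section E.

**Theorem 5.3.** There are absolute constants $c,p_0>0$ with the following property. Let $m\ge p_0$, $b>0$ and $\alpha\in(0,1)$. In each case below, there is a prior under which every algorithm, even with exact evaluations and knowledge of the prior, satisfies
$$\mathbb E\big[\max_{\mathcal X}f-\max_{t\le N}f(x^t)\big]\ge\Delta .$$

- **(a)** Let $\mathcal X=\{0,1\}^D$, let $p$ be an integer with $p_0\le p\le cm$, and let $N\le(m/p)^{cp}$. The prior is stationary with unit variance and $S=\pi\sqrt{pm}$, and $\Delta=cS/\sqrt p$.
- **(b)** Let $\mathcal X=[0,1]^D$ and $3\le N\le e^{cm}$. The prior satisfies Assumptions 5.1 and 5.2 with $a=2$, and $\Delta=c\,\alpha bm/(\log N\log\log N)$.
- **(c)** Let $\mathcal X=[0,1]^D$ and $N\le e^{cm}$. The prior satisfies Assumption 5.2 with $a=2$, and $\Delta=c\,\alpha bm$.

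To compare part (a) with Theorem 5.1, take $d=0$, $k(x,x)=\sigma_0=1$ and $1\le S\le D$. Let $\varepsilon$ be small and $D$ large in terms of $\varepsilon$. Apply both results with $p$ of order $\varepsilon^{-2}$, and take $\eta=\varepsilon/2$. The worst-case query complexity of regret $\varepsilon S$, over stationary priors and compact domains, is then $D^{\Theta(1/\varepsilon^2)}$.

Part (b) shows that the residual of Thompson sampling is optimal within a factor $O((\log\log N)^2)$. Part (c) shows that stationarity cannot be dropped.

These guarantees do not come from a small information gain. For $3\le N\le e^{cm}$, Section E gives a stationary unit-variance prior satisfying Assumption 5.2 with $\alpha bm\le C\log^2N$, whose $\gamma_N$ has the largest possible value, $\frac N2\log(1+\sigma_0^{-2})$. For $\sigma_0=1$ and polynomial $N$, the quantity $\sqrt{D\gamma_N/N}$ is then of order $\sqrt D$, while the entire residual is polylogarithmic in $D$.

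## 6 Conclusion

Under a known stationary prior with a fixed number of important variables, any fixed fraction of the variable-selection residual can be removed with polynomially many queries. Mean-square derivative bounds lead to the exponent $\varepsilon^{-2}$. Uniform derivative bounds lead to the exponent $\varepsilon^{-1}$, up to logarithms, and force an approximately additive structure.

The results have three limitations. First, the error is measured against $S$ or $B$, so it says little when the range of $f$ is much smaller than these quantities. Second, the kernel must be known, and whether this is necessary remains open. Third, neither algorithm is claimed to run in polynomial time. Theorem 5.2 does extend to inexact optimizers: if each posterior sample is passed to a heuristic, the same bound holds relative to the value that heuristic would reach with free access to $f$ (Section D).

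## A Gaussian tools

All processes are taken separable. We use the following standard facts (Ledoux and Talagrand, 1991; Vershynin, 2018).

- **(F1) Sudakov–Fernique.** If centered GPs $g,h$ satisfy $\operatorname{Var}(g(x)-g(x'))\le\operatorname{Var}(h(x)-h(x'))$ for all $x,x'$, then $\mathbb E\sup g\le\mathbb E\sup h$.
- **(F2) Concentration.** If a bounded GP, not necessarily centered, has variances at most $s^2$, its supremum $Z$ satisfies $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2s^2/2}$.
- **(F3) Jensen.** If $h$ is centered and independent of $g$, then $\mathbb E\sup|g|\le\mathbb E\sup|g+h|$.
- **(F4) Dual Sudakov inequality**, due to Pajor and Tomczak-Jaegermann. Suppose $l$ points lie in a Euclidean ball of radius $\rho$ and are pairwise more than $1/2$ apart in a seminorm $\|\cdot\|$. Then $\log l\le C\rho^2(\mathbb E\|G\|)^2$, where $G$ is a standard Gaussian vector.

We write a stationary GP as $f(x)=W(e_x)$, where $e_x(\omega)=e^{i\omega\cdot x}$. Here $W$ is the isonormal process on the real Hilbert space of functions $\phi\in L^2(\nu)$ with $\phi(-\omega)=\overline{\phi(\omega)}$. For a symmetric set $\Omega$, put $f_\Omega(x)=W(1_\Omega e_x)$.

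**Lemma A.1.** Let $g_1,\dots,g_M$ be centered GPs, each defined on a box with side lengths $h_j$. Suppose $\operatorname{Var}(g_l(x)-g_l(x'))\le\int(\omega\cdot(x-x'))^2d\nu'$ for a measure $\nu'$. Then
$$
\mathbb E\max_l\sup_{x,x'}|g_l(x)-g_l(x')|\le\big(1+\sqrt{2\log M}\big)\sum_jh_j\Big(\int\omega_j^2d\nu'\Big)^{1/2}.
$$

*Proof.* Call the sum $\Delta$. Compare $g_l$, by (F1), with the linear process $x\mapsto\theta\cdot x$, where $\theta\sim\mathcal N(0,\int\omega\omega^\top d\nu')$. The expected oscillation of $g_l$ is at most $\sum_jh_j\mathbb E|\theta_j|\le\Delta$. Every increment has standard deviation at most $\Delta$. By (F2), taking the maximum over $l$ adds at most $\Delta\sqrt{2\log M}$. ∎

The next lemma is a variant of the usual information-gain argument (Srinivas et al., 2010; Vakili et al., 2021). For fixed query locations and a feature space $V$, split the posterior error as $f-\mu_t=a_t+b_t$, where
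$$
a_t=\mathbb E[f\mid V,y^{1:t}]-\mathbb E[f\mid y^{1:t}],\qquad b_t=f-\mathbb E[f\mid V,y^{1:t}].
$$
These are independent centered GPs, and $a_t$ has rank at most $\dim V$.

**Lemma A.2.** For every $V$ and every sequence $x^1,\dots,x^T$,
$$
\sum_{t\le T}\operatorname{Var}a_{t-1}(x^t)\le v\,\dim V\,\log(1+Tv/\sigma_0^2).
$$

*Proof.* Let $\theta$ list an orthonormal basis of $V$. Then
$$
I(\theta;y^t\mid y^{1:t-1})=-\tfrac12\log\Big(1-\frac{\operatorname{Var}a_{t-1}(x^t)}{\operatorname{Var}(y^t\mid y^{1:t-1})}\Big)\ge\frac{\operatorname{Var}a_{t-1}(x^t)}{2v}.
$$
The left sides sum to $I(\theta;y^{1:T})$.

Write $y^t=\phi_t\cdot\theta+b_0(x^t)+\epsilon^t$, where $|\phi_t|^2\le v$ and $b_0$ is independent of $\theta$. Revealing $b_0$ can only increase the information about $\theta$. Hence
$$I(\theta;y^{1:T})\le\tfrac12\log\det\Big(I+\sigma_0^{-2}\sum_t\phi_t\phi_t^\top\Big)\le\tfrac12\dim V\log(1+Tv/\sigma_0^2).\qquad∎$$

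Lemma A.2 concerns only covariances and holds for all sequences and all $V$. It therefore applies to every realization of an adaptive algorithm.

## B Proof of Proposition 4.1

**Part 1.** Let $x^A$ be the center of $A$, and let $x\in A$. Then $y=z(x)-z(x^A)$ satisfies $\|y\|_j\le1$. For $j\ge1$ this holds by construction. For $j=0$ it follows from $\|y\|_0\le\sup_{i\le0}2^i|y|\le1$.

Round the important coordinates of $x$ to the lower corner $u$ of their box. There are $q^d$ possible corners, and rounding changes $e_x$ by at most $\bar S/q$ in $L^2(\nu)$. Let $x^\circ$ have important coordinates $u$ and the unimportant coordinates of $x^A$. The rounded function equals $e_{x^\circ}e^{i\zeta\cdot y}$ almost everywhere.

Let $V_A$ be spanned by
$$
W\big(1_{\{|\zeta|\le\tau_j\}}\,e_{x^\circ}\,(i\zeta)^\beta\big),
$$
over all corners $u$ and all multi-indices $\beta$ of degree less than $p$. Its dimension is at most $n$.

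On $\{|\zeta|\le\tau_j\}$, replace $e^{i\zeta\cdot y}$ by its Taylor polynomial of degree $p-1$. Elsewhere, replace it by zero. The Taylor error is at most $|\zeta\cdot y|^p/p!\le(e|\zeta\cdot y|/p)^p$. Since $\|y\|_j\le1$, a shell $i\le j$ contributes at most $8^{-2p(j-i)}\nu_i$ to the squared error. A shell $i>j$ contributes $\nu_i$. The total is at most $w_j^2$, which proves part 1.

**Part 2.** We have $\sum_i\nu_i\tau_i^2\le256\int|\zeta|^2d\nu=64S^2$. Since $p\ge2$,
$$
\sum_{j\ge0}\tau_j^2w_j^2\le\sum_i\nu_i\tau_i^2\Big(\sum_{l\ge0}(256\cdot8^{-2p})^l+\sum_{l\ge1}256^{-l}\Big)\le128S^2 .
$$
Substituting $\tau_j^2=256^jp^2/e^2$ proves part 2.

**Part 3.** For this argument, continue the splitting rule through level $J+1$ in place of the singletons. Write $A_j(x)$ for the level-$j$ cell containing $x$.

The definition gives $\|\cdot\|_{j+1}\ge8\|\cdot\|_j$. Also $\mathbb E|\zeta\cdot G|^{2p}\le(2p)^p|\zeta|^{2p}$, so Jensen's inequality gives
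$$
\mathbb E\|G\|_j\le\frac ep\sum_{i\le j}8^{j-i}\tau_i\sqrt{2p}=16^j\sqrt{8p}. \tag{2}
$$

Consider the splitting of a cell $A$ at level $j-1$, and put $F_l=F(H_l(x_l))$. Shrinking a set can only increase $F$, and the sets $U_l$ decrease. Hence $F_1\le F_2\le\cdots$.

Let $y_l$ and $y$ be the points of smallest Euclidean norm in $\operatorname{conv}z(H_l(x_l))$ and $\operatorname{conv}z(A)$, respectively. Optimality of $y$ gives $(y_l-y)\cdot y\ge0$, so
$$
|y_l-y|^2\le F_l-F(A).
$$
By convexity, $\|y_l-z(x_l)\|_j\le1/4$. The points $z(x_l)$ are pairwise more than $1$ apart in $\|\cdot\|_j$, so the $y_l$ are pairwise more than $1/2$ apart. Applying (F4) and (2) to $y_1,\dots,y_l$ yields
$$
\log l\le Cp\,256^j\,(F_l-F(A)).
$$

Now let $x$ belong to the $l$-th child. The cell $A_{j+1}(x)$ lies in $U_l$. Its diameter is at most $2$ in $\|\cdot\|_{j+1}$, hence at most $1/4$ in $\|\cdot\|_j$. Therefore $A_{j+1}(x)\subset H_l(x)$, and the choice of $x_l$ gives $F(A_{j+1}(x))\ge F_l$. We conclude that
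$$
256^{-j}\log\ell_j(x)\le Cp\,\big(F(A_{j+1}(x))-F(A_{j-1}(x))\big).
$$
The differences telescope to at most $2$, because $0\le F\le1$. ∎

## C Proof of Proposition 4.2

In this section we do not rescale. Write $x=(u,z)$ with $z\in[0,1]^m$. Let $\zeta$ be the unimportant part of $\omega$, and index the unimportant variables by $1,\dots,m$.

Round $u$ to a grid of $M=q^d$ points. The expected uniform error is at most $\bar B/q$. From now on $u$ ranges over this grid. Put
$$
R=K^2\big(1+\sqrt{2\log M}\big),\qquad p=\lceil e^2K+\log R\rceil .
$$

**Step 1: high frequencies.** Let $\Gamma=\{\sum_j|\zeta_j|\le K\}$. Then
$$
1_{\Gamma^c}=\sum_j\psi_j\cdot i\zeta_j,\qquad \psi_j=\frac{-i\operatorname{sign}(\zeta_j)\,1_{\Gamma^c}}{\sum_l|\zeta_l|},\qquad|\psi_j|\le\frac1K .
$$
The process $W(\psi_j\,i\zeta_j\,e_x)$ is stationary, with spectral measure at most $K^{-2}\zeta_j^2\nu$. Adding a suitable independent stationary process gives it the law of $\partial_jf/K$. By (F3), its expected uniform norm is at most $L_j/K$. Summing over $j$ gives
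$$
\mathbb E\sup|f_{\Gamma^c}|\le B/K .
$$

**Step 2: second derivatives.** Put $s_{lj}=(\int_\Gamma\zeta_l^2\zeta_j^2d\nu)^{1/2}$ and $S_j=\sum_ls_{lj}$.

For $\omega\in\Gamma$ and $z,z'\in[0,1]^m$, the phase $\theta=\zeta\cdot(z-z')/K$ lies in $[-1,1]$, so $|e^{i\theta}-1|\ge|\theta|/2$. The increments of $z\mapsto(\partial_jf)(0,z/K)$ therefore dominate those of
$$z\mapsto(2K)^{-1}\sum_lz_lW(1_\Gamma\zeta_l\zeta_j).$$
The latter process has expected maximum $S_j/(2K\sqrt{2\pi})$. By (F1), $S_j\le6KL_j$.

**Step 3: restriction to $m$ ellipsoids.** If $S_j>0$, define the probability weights $\pi_{lj}=s_{lj}/S_j$ and set
$$
Q_j(\omega)=\sum_l\zeta_l^2/\pi_{lj},\qquad E_j=\Gamma\cap\{Q_j\le R^2\}.
$$
We use $0/0=0$ and $t/0=\infty$ for $t>0$. If $S_j=0$, then $\zeta_j=0$ almost everywhere on $\Gamma$, and we set $E_j=\emptyset$. Put $\Omega=\bigcup_jE_j$ and $\Omega'=\Gamma\setminus\Omega$.

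When $s_{lj}=0$, we have $\zeta_l\zeta_j=0$ almost everywhere on $\Gamma$. Consequently, for $S_j>0$,
$$\int_{\Gamma\cap\{\zeta_j\ne0\}}\zeta_j^2Q_j\,d\nu=S_j^2 .$$
Markov's inequality gives $\int_{\Omega'}\zeta_j^2d\nu\le S_j^2/R^2$. By Lemma A.1 and Step 2,
$$
\mathbb E\max_u\sup_z|f_{\Omega'}(u,z)-f_{\Omega'}(u,0)|\le6B/K .
$$

**Step 4: Taylor expansion.** Define
$$
P(u,z)=\sum_{l=1}^p\frac1{l!}W\big(1_\Omega\,e_{(u,0)}\,(i\zeta\cdot z)^l\big).
$$
On $[-K,K]$, the function $e^{i\theta}-\sum_{l=0}^p(i\theta)^l/l!$ has Lipschitz constant at most $K^p/p!\le e^{-p}\le1/R$. Lemma A.1 with $\nu'=R^{-2}\nu$ gives
$$
\mathbb E\max_u\sup_z|f_\Omega(u,z)-f_\Omega(u,0)-P(u,z)|\le S/K^2 .
$$

**Step 5: sampling the monomials.** Expand $P(u,z)=\sum_Ic_I(u)z_I$. The sum is over sequences $I=(i_1,\dots,i_l)$ with $1\le l\le p$, and $z_I=z_{i_1}\cdots z_{i_l}$. The standard deviation of $c_I(u)$ is
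$$a_I=\frac1{l!}\Big(\int_\Omega\zeta_I^2d\nu\Big)^{1/2},$$
which does not depend on $u$.

Fix $j$ and $i_1$, and apply Cauchy–Schwarz with the weights $\pi_{i_2j}\cdots\pi_{i_lj}$. These sum to one, and terms of zero weight vanish on $E_j$. This gives
$$
\sum_{i_2,\dots,i_l}\Big(\int_{E_j}\zeta_I^2d\nu\Big)^{1/2}\le\Big(\int_{E_j}\zeta_{i_1}^2Q_j^{l-1}d\nu\Big)^{1/2}\le s_{i_1}R^{l-1}.
$$
Hence $A:=\sum_Ia_I\le2mSR^p$.

If $A=0$, take $\tilde P=0$. Otherwise, sample $I_1,\dots,I_r$ independently with probabilities $a_I/A$, and put
$$
\tilde P(u,z)=\frac Ar\sum_{t\le r}g_t(u)z_{I_t},\qquad g_t(u)=c_{I_t}(u)/a_{I_t}.
$$
Given $W$, this is an empirical mean with expectation $P$. By symmetrization with independent signs $\epsilon_t$,
$$
\mathbb E\sup_z|\tilde P(u,z)-P(u,z)|\le\frac{2A}r\,\mathbb E\sup_z\Big|\sum_t\epsilon_tg_t(u)z_{I_t}\Big| .
$$

Enlarge the supremum by letting the $l$-th factor of each monomial use its own vector $z^{(l)}\in[0,1]^m$. The sum is then affine in each vector, so the supremum is attained at one of $2^{mp}$ tuples of vertices. Hoeffding's maximal inequality bounds its expectation over the signs by $2\sqrt{mp}\,(\sum_tg_t(u)^2)^{1/2}$. Each $g_t(u)$ is standard normal. Summing over $u$, we obtain
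$$
\mathbb E\max_u\sup_z|\tilde P-P|\le4MA\sqrt{mp/r}\le S/K
\qquad\text{for}\quad r=\lceil64M^2m^3pK^2R^{2p}\rceil .
$$
Fix a choice of $I_1,\dots,I_r$ for which this bound holds in expectation over $W$.

**Step 6: conclusion.** Set $\tilde f(u,z)=f_\Gamma(u,0)+\tilde P(u,z)$. Since $S\le2B$, the errors above total at most $CB/K+\bar B/q$. The values of $\tilde f$ span a space of dimension at most $M(r+1)$.

Let $\lambda=\log(1+\sqrt{2\log M})$. We have $K\lambda\le K\log K+e^\lambda$, $\lambda^2\le e^\lambda$ and $e^\lambda\le2+\log M$. Therefore
$$p\log R\le C(K+\lambda)(\log K+\lambda)\le C(K\log K+\log M),$$
which gives the dimension bound. For $d=0$, we have $M=1$ and $p\le CK$. ∎

## D Proofs of Theorems 5.1 and 5.2

### Proof of Theorem 5.1

**Posterior variance.** Apply Lemma A.2 with the space $V_{A_j}$ from Proposition 4.1. For $x\in A_j$,
$$
\sigma_t^2(x)=\operatorname{Var}a_t(x)+\operatorname{Var}b_t(x)\le\operatorname{Var}a_t(x)+(w_j+\bar S/q)^2 .
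$$
Posterior variances decrease in $t$. The largest variance on $A_j$ at the end of stage $j$ is thus at most the average of $\sigma_{t-1}^2(x^t)$ over that stage. By Lemma A.2, this average is at most $\hat w_j^2$.

**One selection.** Let $A^1,A^2,\dots$ be the children of $A_j$. By definition,
$$
M_j(A_j)=\max_l\big(M_{j+1}(A^l)-2\hat w_j\sqrt{\log l}\big).
$$
Condition on the data at the end of stage $j$. By (F2), for $t\ge0$, the probability that $M_{j+1}(A^l)$ exceeds its conditional mean by more than $\hat w_j(2\sqrt{\log l}+t)$ is at most $l^{-2}e^{-t^2/2}$.

Sum over $l$ and integrate over $t$. Since the algorithm chooses the child with the largest conditional mean,
$$
\mathbb EM_j(A_j)\le\mathbb EM_{j+1}(A_{j+1})+3\hat w_j .
$$

**All selections.** We have $M_{J+1}(A_{J+1})=f(\hat x)$. Summing over the levels gives
$$
\mathbb E\max_{\mathcal X_0}f-\mathbb Ef(\hat x)\le2\max_{x\in\mathcal X_0}\sum_{j=1}^{J+1}\hat w_{j-1}\sqrt{\log\ell_j(x)}+3\sum_{j=0}^J\hat w_j . \tag{3}
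$$
By Cauchy–Schwarz and parts 2 and 3 of Proposition 4.1,
$$
\sum_{j=1}^Jw_{j-1}\sqrt{\log\ell_j(x)}\le\Big(\sum_{j=1}^J256^jw_{j-1}^2\Big)^{1/2}\Big(\sum_{j=1}^J256^{-j}\log\ell_j(x)\Big)^{1/2}\le\frac{CS}{\sqrt p}.
$$
Part 2 also gives $\sum_jw_j\le CS/p$ and $w_J\sqrt{\log\ell_{J+1}(x)}\le16^Jw_J\le CS/p$. The terms of (3) containing $\xi$ total at most $C\xi(J+1)\sqrt{D\log q}\le C\xi D\log q$.

By Lemma A.1 on the $q^D$ boxes, replacing $\mathcal X$ by $\mathcal X_0$ costs at most $(\bar S/q)(1+\sqrt{2D\log q})$. Altogether,
$$
\mathbb E\max_{\mathcal X}f-\mathbb Ef(\hat x)\le CS/\sqrt p+C\xi D\log q .
$$

**Parameters.** Let $Z=D\Lambda/\eta\ge2$. Take $q=\lceil Z^{C'}\rceil$ and then $T_0=\lceil n^2Z^{C''}\rceil$, for sufficiently large absolute constants $C',C''$. Using $\log(1+t)\le\sqrt t$, we get $C\xi D\log q\le\eta/2$.

Each of the first $T$ rounds has expected regret at most $\bar S$, by Lemma A.1. These rounds add at most $\eta/2$ to the average regret once $N\ge2T\Lambda/\eta$. The condition on $N$ in the theorem implies this. ∎

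### Proof of Theorem 5.2

Let $x^*$ be the output of any measurable, possibly randomized, rule applied to $f$. Let $x^t$ be the output of the same rule on a fresh posterior sample. Exact maximization gives Thompson sampling, and other rules give the extension mentioned in Section 6.

Take $V$ and $\tilde f$ from Proposition 4.2, and put $n=\dim V$ and $\Delta=CB/K+\bar B/q$. For any fixed queries, $f-\tilde f$ is the sum of $b_t$ and the independent centered process $\mathbb E[f-\tilde f\mid V,y^{1:t}]$. By (F3), $\mathbb E\sup|b_t|\le\Delta$.

Let $\mathbb E_t$ denote expectation given the history before round $t$. Under this conditioning, $x^t$ is independent of $f$ and has the same law as $x^*$. Therefore
$$
\mathbb E_t[f(x^*)-f(x^t)]=\mathbb E_t[(f-\mu_{t-1})(x^*)]\le\mathbb E_t\,a_{t-1}(x^*)+\Delta .
$$

Write $a_{t-1}(x)=G\cdot\psi_t(x)$. Here $G$ is conditionally standard Gaussian of dimension at most $n$, and $|\psi_t(x)|^2=\operatorname{Var}a_{t-1}(x)$. By Cauchy–Schwarz,
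$$
\mathbb E_t\,a_{t-1}(x^*)\le\sqrt{n\,\mathbb E_t|\psi_t(x^*)|^2}=\sqrt{n\,\mathbb E_t|\psi_t(x^t)|^2}.
$$
Summing over $t$, and using Cauchy–Schwarz and Lemma A.2, gives
$$
\frac1N\sum_{t\le N}\mathbb E[f(x^*)-f(x^t)]\le\Delta+n\sqrt{\frac{v\log(1+Nv/\sigma_0^2)}N}.
$$

Choose $K=C/\varepsilon$ and $q=1+\lceil2\bar B/\eta\rceil$, so that $\Delta\le\varepsilon B+\eta/2$. The last term is at most $nv^{3/4}\sigma_0^{-1/2}N^{-1/4}$, which is at most $\eta/2$ for the stated $N$. ∎

## E Proof of Theorem 5.3

Each prior depends only on the $m$ unimportant variables, so we omit the others. We condition on the algorithm's internal randomness.

We use a code $\mathcal Z\subset\{0,1\}^m$ with at least $\frac12e^{m/8}$ words and all pairwise Hamming distances in $[m/4,3m/4]$. It can be chosen greedily, since by Hoeffding's inequality each word excludes at most a fraction $2e^{-m/8}$ of $\{0,1\}^m$.

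### Part (a)

With independent standard Gaussian coefficients, let
$$
f(x)=\binom mp^{-1/2}\sum_{|H|=p}\Big[g_H\cos\Big(\pi\sum_{j\in H}x_j\Big)+g'_H\sin\Big(\pi\sum_{j\in H}x_j\Big)\Big].
$$
This prior is stationary, with unit variance and $s_j=\pi\sqrt{p/m}$. On $\{0,1\}^m$ it is the $p$-spin model $f(x)=g\cdot\phi(x)$. The unit vector $\phi(x)$ has coordinates $\binom mp^{-1/2}\chi_H(x)$, where $\chi_H(x)=(-1)^{\sum_{j\in H}x_j}$.

**The maximum.** Two words of $\mathcal Z$ have correlation $\mathbb E_H\chi_H(x)\chi_H(x')$, with $H$ uniform. Condition on all but the last element of $H$. For $p\le m/8$, the two words differ at that element with probability in $[1/8,7/8]$. Their correlation is therefore at most $3/4$. Comparison with independent variables, by (F1), gives $\mathbb E\max f\ge c_0\sqrt m$ for an absolute $c_0>0$.

**Claim.** For every $\kappa\in(0,1/2)$, there are $c,p_0$ with the following property. If $p_0\le p\le cm$ and $\Pi$ is an orthogonal projection of rank at most $(m/p)^{cp}$, then $A=\{x\in\{0,1\}^m:|\Pi\phi(x)|^2>\kappa\}$ has at most $e^{\kappa m}$ points.

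*Proof of the claim.* Suppose $|A|>e^{\kappa m}$. By the Sauer–Shelah lemma (Vershynin, 2018), $A$ realizes every pattern on some coordinate set $I$ with $|I|\ge\kappa'm$, where $\kappa'>0$ depends only on $\kappa$. Let $x$ be a random point of $A$ whose restriction to $I$ is uniform. Take $c\le\kappa'/4$, $p\ge2/\kappa'$ and $l=\lceil\kappa'p/2\rceil$.

Split $\phi=\phi'+\phi''$, where $\phi'$ keeps the coordinates with $|H\cap I|\ge l$. For uniform $H$, the variable $|H\cap I|$ has mean at least $\kappa'p$ and variance at most its mean. Chebyshev's inequality gives $|\phi''(x)|^2\le4/(\kappa'p)$.

Group the coordinates of $\phi'$ according to $H\setminus I$. Within a group, the random variables $\chi_H(x)$ are orthonormal. Each group has at least $\binom{|I|}l$ members, because $p\le|I|/2$. There are thus at most $\binom mp/\binom{|I|}l$ groups. Cauchy–Schwarz across the groups gives, for every unit vector $\theta$,
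$$
\mathbb E(\theta\cdot\phi'(x))^2\le\binom{|I|}l^{-1}\le(m/p)^{-\kappa'p/2}.
$$
Summing over an orthonormal basis of the range of $\Pi$ yields
$$
\kappa<\mathbb E|\Pi\phi(x)|^2\le2\cdot2^{-\kappa'p/4}+8/(\kappa'p).
$$
This is false when $p_0$ is large, which proves the claim.

**Adaptive queries.** Let $\Pi_t$ project onto the span of $\phi(x^1),\dots,\phi(x^t)$. For each $x$, the posterior mean $\mu_t(x)=g\cdot\Pi_t\phi(x)$ is a martingale with conditionally Gaussian increments. Its accumulated variance $V_t(x)=|\Pi_t\phi(x)|^2\le1$ is known before the $t$-th answer. Also $f(x^t)=\mu_N(x^t)$ for every $t\le N$.

Write $\mu_N(x)=\mu'(x)+\mu''(x)$, where $\mu'(x)$ collects the increments at times with $V_t(x)\le\kappa$. Then $\mathbb Ee^{\lambda\mu'(x)}\le e^{\lambda^2\kappa/2}$, so
$$\mathbb E\max_x\mu'(x)\le\sqrt{2\kappa m}.$$

The term $\mu''(x)$ vanishes unless $V_N(x)>\kappa$. Condition just before the answer in the first round with $V_t(x)>\kappa$. This gives, for $\lambda>0$,
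$$
\mathbb E\big[e^{\lambda\mu''(x)}1_{\{V_N(x)>\kappa\}}\big]\le e^{\lambda^2/2}P(V_N(x)>\kappa).
$$
By the claim, these probabilities sum to at most $e^{\kappa m}$. Hence $\mathbb Ee^{\lambda\max_x\mu''(x)}\le2e^{\lambda^2/2+\kappa m}$, and optimizing over $\lambda$ gives
$$\mathbb E\max_x\mu''(x)\le\sqrt{2\kappa m+2}.$$

For a small absolute $\kappa$ and large $m$, we conclude that $\mathbb E\max_tf(x^t)\le c_0\sqrt m/2$. The gap is at least $c_0\sqrt m/2=c_0S/(2\pi\sqrt p)$. ∎

### Part (b)

Let $r=\lceil\log N\rceil+3\le m$. Fix a smooth function $\psi$ supported in $[-1/2,1/2]$ with $\int\psi^2=1$. Let $h$ be the convolution of white noise on $\mathbb R^r$ with $\prod_i\psi(u_i)$.

The field $h$ is smooth and stationary, with unit variance. Its spectral measure is a product of identical symmetric measures. Therefore $h$ and each $\partial_ih$ have variance at most $C$ and increments of variance at most $C|u-u'|^2$. For $Q\ge1$, Dudley's entropy bound (Vershynin, 2018) gives
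$$
\mathbb E\sup_{[0,Q]^r}|h|+\mathbb E\sup_{[0,Q]^r}|\partial_ih|\le C\sqrt{r\log(Qr)}. \tag{4}
$$

**Separating two quantiles.** Let $Y=\max_{[0,1]^r}h$. By (4) and (F2), $P(Y>U)\le\frac12e^{-3r}$ for $U=C\sqrt{r\log r}$. For every real $t$ and every $\lambda>0$,
$$
P(Y>t+\lambda)\ge e^{-U\lambda-\lambda^2/2}\big(P(Y>t)-P(Y>U)\big). \tag{5}
$$

To prove (5), we use the density formula of Ylvisaker (1965); see also Chernozhukov et al. (2015). For finitely many distinct, jointly Gaussian, standard normal variables $X_i$ with correlations $\rho_{ij}$, the maximum has density $\varphi(y)G(y)$. Here $\varphi$ is the standard normal density and
$$
G(y)=\sum_iP\big(X_j-\rho_{ij}X_i\le(1-\rho_{ij})y\ \text{ for all }j\ne i\big).
$$
The function $G$ is nondecreasing, and $\varphi(y+\lambda)\ge e^{-U\lambda-\lambda^2/2}\varphi(y)$ for $y\le U$. Integration proves (5) for finite maxima. Increasing the finite set to a dense subset proves it for $Y$.

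Let $t_0=\inf\{t:P(Y>t)\le e^{-3r}\}$ and $\delta=\sqrt{r/\log r}$. Applying (5) with $t=t_0-\delta$ and $\lambda=2\delta$ gives
$$
P(Y>t_0)\le e^{-3r},\qquad P(Y>t_0+\delta)\ge e^{-C_2r}
$$
for an absolute $C_2$.

Fix an even integer $Q\ge2e^{C_2+1}$. The $(Q/2)^r$ unit cubes in $[0,Q]^r$ with even lower corners have independent maxima. Thus $\max_{[0,Q]^r}h>t_0+\delta$ with probability at least $1-\exp(-e^r)$.

**What the algorithm finds.** For an integer vector $w$, say that a query *touches* the cube $w+[0,1]^r$ if it lies in $w+(-1,2)^r$. Each query touches at most $3^r$ cubes.

The maximum on this cube depends only on the white noise in $w+[-1/2,3/2]^r$. Answers to queries that do not touch the cube do not involve that noise. The event that the cube is ever touched is therefore independent of its maximum. It follows that some query has value above $t_0$ with probability at most $N3^re^{-3r}\le e^{-3}$.

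With probability at least $1/2$, all $N$ queries are thus at least $\delta$ below the maximum of $h$ on $[0,Q]^r$.

**The prior.** Take $\lfloor m/r\rfloor$ disjoint blocks $I$ of $r$ variables, and let $f(x)=s\sum_Ih_I(Qx_I)$ with independent copies $h_I$. By (4) and (F2),
$$
P(\sup|\partial_jf|>\lambda)\le2\exp\big(-\lambda^2/(C_3s^2r\log r)\big).
$$
Assumption 5.2 therefore holds with $s=\alpha b/\sqrt{C_3r\log r}$.

The preceding argument applies to each block, even if all other blocks are revealed. The gaps in different blocks are nonnegative and add. The expected total gap is at least
$$\tfrac12\lfloor m/r\rfloor s\delta\ge\frac{c\,\alpha bm}{r\log r}.\qquad∎$$

**The information-gain example in Section 5.** Use the same $h$, but set $f(x)=h(Q\bar x_1,\dots,Q\bar x_r)$. Here the $\bar x_i$ are averages over $r$ disjoint blocks of size $\lfloor m/r\rfloor$. This prior is stationary with unit variance.

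By (4) and (F2), it satisfies Assumption 5.2 with $\alpha bm\le Cr^{3/2}\sqrt{\log r}\le C\log^2N$. It takes independent values at $(Q/2)^r\ge N$ points, so $\gamma_N=\frac N2\log(1+\sigma_0^{-2})$.

### Part (c)

We use disjoint bumps, as in Grünewälder et al. (2010) and Ivanisvili et al. (2024). With independent standard Gaussians $g_w$, let
$$
f(x)=s\sum_{w\in\mathcal Z}g_w\Big(1-\frac8m\sum_j|x_j-w_j|\Big)_+^2,\qquad s=\frac{\alpha b\sqrt m}{32}.
$$
The inner sum is affine on the cube, so $f$ is continuously differentiable there. At most one bump is nonzero at any point, so $|\partial_jf|\le(16s/m)\max_w|g_w|$. Moreover,
$$
P\big(\max_w|g_w|>t\big)\le\min\{1,2^{m+1}e^{-t^2/2}\}\le2e^{-t^2/(4m)} .
$$
Hence Assumption 5.2 holds with $a=2$.

The expected maximum is at least $s\,\mathbb E\max_wg_w\ge c_1s\sqrt m$. Each query reveals at most one new coefficient, which is standard normal given the past. Therefore
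$$\mathbb E\max_tf(x^t)\le s\sqrt{2\log(N+1)}.$$
For $N\le e^{cm}$, with $c$ small and $m$ large, the gap is at least $c_1s\sqrt m/2=c_1\alpha bm/64$. ∎
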